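# A Short Proof of the Homeomorphism Theorem for the Interior Point Map over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a mixed complementarity problem over a symmetric cone $K$ whose defining map $F$ is continuous, $(x,y)$-equilevel-monotone, $z$-bounded and $z$-injective. Yoshise proved that the interior point map $(x\circ y,\,F(x,y,z))$, restricted to the interior points with $x\circ y\in\mathrm{int}K$, is a homeomorphism onto a product set, and that the map is proper with respect to that set. We give a short proof under the same hypotheses. Injectivity comes from one differentiation along a line segment. Surjectivity is proved within a single level set of $F$, and properness then follows at once. The only results quoted are textbook facts on Euclidean Jordan algebras and the invariance of domain.

**Key words.** Complementarity problem, symmetric cone, Euclidean Jordan algebra, interior point map, homeomorphism

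## 1 Introduction

Let $(V,\circ)$ be a finite-dimensional Euclidean Jordan algebra with identity $e$, scalar product $\langle u,v\rangle=\mathrm{tr}(u\circ v)$ and symmetric cone $K=\{u^2:\ u\in V\}$. For a map $F$ with values in $V\times\Re^m$, where $m\ge 0$, the mixed complementarity problem reads

$$\text{(CP)}\qquad \text{Find } (x,y,z)\in K\times K\times\Re^m\quad\text{s.t.}\quad F(x,y,z)=0,\ \ x\circ y=0 .$$

Its interior point trajectories are preimages of curves under the map

$$H(x,y,z):=\big(x\circ y,\ F(x,y,z)\big)\in V\times V\times\Re^m . \tag{1}$$

Except in Section 4, the domain of $F$ and $H$ is $\mathrm{int}K\times\mathrm{int}K\times\Re^m$. We put

$$\mathcal U:=\{(x,y)\in\mathrm{int}K\times\mathrm{int}K:\ x\circ y\in\mathrm{int}K\},\qquad M:=\mathcal U\times\Re^m .$$

Monteiro and Pang [5] studied $H$ over the cone of positive semidefinite matrices under the following hypotheses.

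**Assumption 1.1** *For points in the domain of $F$:*

**(i)** *($(x,y)$-equilevel-monotonicity) $F(x,y,z)=F(x',y',z')$ implies $\langle x-x',y-y'\rangle\ge0$.*

**(ii)** *($z$-boundedness) A sequence $\{z^{(k)}\}$ is bounded whenever $\{(x^{(k)},y^{(k)})\}$ and $\{F(x^{(k)},y^{(k)},z^{(k)})\}$ are bounded.*

**(iii)** *($z$-injectivity) $F(x,y,z)=F(x,y,z')$ implies $z=z'$.*

Yoshise [9] carried their analysis over to all symmetric cones. The main result of that paper, Theorem 3.10, says that if $F$ is continuous and satisfies Assumption 1.1, then $H$ maps $M$ homeomorphically onto $\mathrm{int}K\times F(M)$ and is proper with respect to this set. Monteiro and Zanjácomo [6] extended the matrix case to other interior point maps. Chi, Gowda and Tao [1] used degree theory to solve $x\circ y=w$ together with linear equations under different hypotheses, and proved uniqueness for the non-negative orthant.

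The proof in [9], which follows [5], makes two passes. The first proves a properness lemma and establishes the theorem for affine $F$, using the star-shapedness of $\mathcal U$ and global inversion theorems for proper local homeomorphisms. A monotone linear map is then fitted to two given points of $\mathcal U$, so that the affine theorem yields a uniqueness lemma. The second pass combines this lemma with the invariance of domain and repeats the topological argument for nonlinear $F$.

Our proof rests on two observations.

- The uniqueness lemma has a direct proof. We move $x$ along a segment and let $y$ be determined by the linear equation $x\circ y=w$. The pair stays in $\mathcal U$, and one derivative gives the required inequality. This replaces the affine case, the fitted linear map and all use of simple connectedness.
- Properness can be proved last. Surjectivity needs a bound only on one level set of $F$, where comparison with one fixed point is enough. Once $H$ is known to be a homeomorphism onto $\mathrm{int}K\times F(M)$, properness is immediate.

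We keep from [5, 9] the use of the invariance of domain and the way monotonicity produces a bound. The sources of the other ingredients are given where they appear. We are not aware of an earlier proof along the lines of the two observations above.

Section 2 contains three lemmas on the cone, and Section 3 proves the theorem. Section 4 derives the version for maps that are continuous up to the boundary. Section 5 closes with some remarks.

## 2 Three lemmas for the symmetric cone

We write $L(x)u:=x\circ u$, $\ P(u):=2L(u)^2-L(u^2)$ and $\|u\|:=\sqrt{\langle u,u\rangle}$. The next proposition lists what we take from the book of Faraut and Korányi [2].

**Proposition 2.1**

**(i)** *$\langle x\circ u,v\rangle=\langle u,x\circ v\rangle$ for all $x,u,v\in V$.*

**(ii)** *$K$ is a closed, convex and self-dual cone, and $x\in\mathrm{int}K$ if and only if $L(x)$ is positive definite.*

**(iii)** *If the closed ball with center $a$ and radius $\epsilon>0$ lies in $K$, then $\langle a,b\rangle\ge\epsilon\|b\|$ for all $b\in K$. In particular, $\langle a,b\rangle>0$ for $a\in\mathrm{int}K$ and $b\in K\setminus\{0\}$.*

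**(iv)** *Each $y\in V$ has a spectral decomposition $y=\sum_i\lambda_ic_i$ with $c_i\in K\setminus\{0\}$, $\sum_ic_i=e$ and $y\circ c_i=\lambda_ic_i$. If all $\lambda_i$ are positive, then $y\in\mathrm{int}K$.*

**(v)** *$P(u)K\subseteq K$ for all $u\in V$.*

**Proof:** Parts (i) and (ii) are Proposition II.4.3 and Theorem III.2.1 of [2]. For $b\ne0$, part (iii) restates $\langle a-\epsilon b/\|b\|,\,b\rangle\ge0$. The decomposition in (iv) is Theorem III.1.2 of [2]. If $\lambda:=\min_i\lambda_i>0$, then $y\in\lambda e+K\subseteq\mathrm{int}K$. Part (v) is Proposition III.2.2 of [2] when $u$ is invertible, and follows in general by applying this to $u+te$ and letting $t\downarrow0$. ∎

The first lemma is a Jordan algebra form of Lyapunov's theorem for matrices. The case $y\in K$ is Lemma 2.7 (iv) of [9], and we use the same test against an idempotent as Chi, Gowda and Tao [1, Sections 2 and 4]. It is important below that $y$ is not assumed to lie in $K$.

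**Lemma 2.2** *If $x\in K$, $y\in V$ and $x\circ y\in\mathrm{int}K$, then $(x,y)\in\mathcal U$.*

**Proof:** Let $y=\sum_i\lambda_ic_i$ be a spectral decomposition. For each $i$,

$$0<\langle x\circ y,c_i\rangle=\langle x,y\circ c_i\rangle=\lambda_i\langle x,c_i\rangle .$$

Since $\langle x,c_i\rangle\ge0$, we get $\lambda_i>0$. Hence $y\in\mathrm{int}K$. Exchanging the roles of $x$ and $y$ now gives $x\in\mathrm{int}K$. ∎

The second lemma says that $L(x)L(y)+L(y)L(x)$ is positive definite on $\mathcal U$. For matrices, this is the familiar reason why the Alizadeh–Haeberly–Overton direction exists [8]. The splitting into two terms below is equivalent to the one used in [9], but in this form the sign of each term is evident.

**Lemma 2.3 (cf. Lemma 2.7 (v) of [9])** *If $(x,y)\in\mathcal U$ and $u\in V\setminus\{0\}$, then $\langle x\circ u,\,y\circ u\rangle>0$.*

**Proof:** By Proposition 2.1 (i) and the definition of $P(u)$,

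$$2\langle x\circ u,\,y\circ u\rangle=\langle 2L(u)^2x,\,y\rangle=\langle P(u)x,\,y\rangle+\langle u^2,\,x\circ y\rangle .$$

The first term is non-negative because $P(u)x\in K$ and $y\in K$. The second is positive because $x\circ y\in\mathrm{int}K$ and $u^2\in K\setminus\{0\}$; note that $\mathrm{tr}(u^2)=\|u\|^2>0$. ∎

The third lemma is the uniqueness statement that [9] obtains from the affine case of the theorem. We prove it by the standard device of integrating a derivative along a segment [7, Section 5.4], applied to the map $x\mapsto L(x)^{-1}w$ on the convex set $\mathrm{int}K$.

**Lemma 2.4 (cf. Lemma 5 of [5] and Lemma 3.9 of [9])** *If $(x_0,y_0)$ and $(x_1,y_1)$ are distinct points of $\mathcal U$ with $x_0\circ y_0=x_1\circ y_1$, then*

$$\langle x_1-x_0,\ y_1-y_0\rangle<0 .$$

**Proof:** Let $w:=x_0\circ y_0$ and $d:=x_1-x_0$. We have $d\ne0$, since otherwise $y_1=L(x_0)^{-1}w=y_0$ as well. For $t\in[0,1]$ put

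$$x_t:=x_0+td,\qquad y_t:=L(x_t)^{-1}w,\qquad u_t:=L(x_t)^{-1}d\neq0 .$$

Since $x_t\in\mathrm{int}K$, these are well defined and smooth in $t$, and the notation agrees with the given points at $t=0,1$. By Lemma 2.2, $(x_t,y_t)\in\mathcal U$.

Differentiating $x_t\circ y_t=w$ gives $x_t\circ\dot y_t=-y_t\circ d$. Using $d=x_t\circ u_t$ twice, we find

$$\langle d,\dot y_t\rangle=\langle u_t,\ x_t\circ\dot y_t\rangle=-\langle u_t,\ y_t\circ d\rangle=-\langle y_t\circ u_t,\ x_t\circ u_t\rangle ,$$

which is negative by Lemma 2.3. Integration over $[0,1]$ yields $\langle d,\,y_1-y_0\rangle<0$. ∎

## 3 Homeomorphism of the interior point map

We call $H$ *proper with respect to* a set $E$ if, for each compact $C\subseteq E$, the preimage $H^{-1}(C)$ in the whole domain of $H$ is compact. Apart from the connectedness of convex sets, the only topological tool we need is Brouwer's theorem on the invariance of domain.

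**Proposition 3.1 (Theorem 2B.3 of [3])** *Let $D\subseteq\Re^N$ be open and let $G:D\to\Re^N$ be continuous and injective. Then $G$ sends open subsets of $D$ to open subsets of $\Re^N$. In particular, $G(D)$ is open and $G$ is a homeomorphism from $D$ onto $G(D)$.*

We now prove Yoshise's theorem. Step 2 below is a continuation argument of the usual kind (see, e.g., [4]), and its estimate is the one in Lemma 3.5 of [9] with the comparison point held fixed.

**Theorem 3.2 (Theorem 3.10 of [9])** *Let $F:\mathrm{int}K\times\mathrm{int}K\times\Re^m\to V\times\Re^m$ be continuous and satisfy Assumption 1.1, and let $H$ be given by (1). Then*

**(i)** *$H$ is proper with respect to $\mathrm{int}K\times F(\mathcal U\times\Re^m)$;*

**(ii)** *$H$ is a homeomorphism from $\mathcal U\times\Re^m$ onto $\mathrm{int}K\times F(\mathcal U\times\Re^m)$.*

**Proof:** *Step 1: $H$ is a homeomorphism from $M$ onto an open set.* Suppose that $(x,y,z),(x',y',z')\in M$ have the same image under $H$. Then $x\circ y=x'\circ y'$, and $\langle x-x',y-y'\rangle\ge0$ by Assumption 1.1 (i). Lemma 2.4 forces $(x,y)=(x',y')$, and Assumption 1.1 (iii) gives $z=z'$. So $H$ is injective on $M$. Since $M$ is open in $V\times V\times\Re^m$ and $H$ takes values in the same space, Proposition 3.1 applies.

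*Step 2: $H(M)=\mathrm{int}K\times F(M)$.* The inclusion $\subseteq$ is clear. For the converse, fix $(x',y',z')\in M$, let $f:=F(x',y',z')$, and consider

$$W:=\{w\in\mathrm{int}K:\ (w,f)\in H(M)\}.$$

This set contains $x'\circ y'$ and is open by Step 1. Since $\mathrm{int}K$ is connected, we will have $W=\mathrm{int}K$, as required, once we show that $W$ is closed in $\mathrm{int}K$.

Choose $\epsilon>0$ so that the closed balls of radius $\epsilon$ about $x'$ and $y'$ lie in $K$. By Proposition 2.1 (iii) and Assumption 1.1 (i), every $(x,y,z)$ in the domain with $F(x,y,z)=f$ satisfies

$$\epsilon\big(\|x\|+\|y\|\big)\ \le\ \langle x,y'\rangle+\langle x',y\rangle\ \le\ \mathrm{tr}(x\circ y)+\mathrm{tr}(x'\circ y') . \tag{2}$$

Let $w^{(k)}\in W$ converge to $\bar w\in\mathrm{int}K$, and take $(x^{(k)},y^{(k)},z^{(k)})\in M$ with image $(w^{(k)},f)$. By (2), $\{(x^{(k)},y^{(k)})\}$ is bounded. By Assumption 1.1 (ii), so is $\{z^{(k)}\}$. A subsequence therefore converges to some $(\bar x,\bar y,\bar z)\in K\times K\times\Re^m$ with $\bar x\circ\bar y=\bar w$. Lemma 2.2 places this limit in $M$, where $F$ is continuous. Hence $H(\bar x,\bar y,\bar z)=(\bar w,f)$ and $\bar w\in W$. Together with Step 1, this proves (ii).

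*Step 3: Properness.* Let $C\subseteq\mathrm{int}K\times F(M)$ be compact. Any point of $H^{-1}(C)$ satisfies $x\circ y\in\mathrm{int}K$ and so lies in $M$. Thus $H^{-1}(C)$ is the image of $C$ under the map $(H|_M)^{-1}$, which is continuous by (ii). It is therefore compact. ∎

## 4 Solvability of (CP)

To reach $x\circ y=0$, one needs $F$ on the boundary of the cone. The corresponding statement follows from Theorem 3.2 and the same estimate (2).

**Corollary 4.1 (cf. Theorem 4.2 of [9])** *Let $F:K\times K\times\Re^m\to V\times\Re^m$ be continuous and satisfy Assumption 1.1 on this closed domain. Then*

**(i)** *$H$ is proper with respect to $V\times F(M)$;*

**(ii)** *$H(K\times K\times\Re^m)\supseteq K\times F(M)$. In particular, (CP) has a solution if $0\in F(M)$.*

**Proof:** (i): Let $C\subseteq V\times F(M)$ be compact. By Theorem 3.2, the points

$$(x'_f,y'_f,z'_f):=(H|_M)^{-1}(e,f),\qquad (w,f)\in C,$$

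form a compact subset of $M$. Hence a single $\epsilon>0$ serves in (2) for all of these comparison points, and $H(x,y,z)=(w,f)\in C$ implies

$$\epsilon\big(\|x\|+\|y\|\big)\le\mathrm{tr}(w)+\mathrm{tr}(e).$$

With Assumption 1.1 (ii), this shows that $H^{-1}(C)$ is bounded. It is closed because $H$ is continuous on a closed domain.

(ii): Let $(w,f)\in K\times F(M)$ and $C:=\{(w+te,f):\ t\in[0,1]\}$. By (i), the set $H(H^{-1}(C))$ is compact. By Theorem 3.2, it contains $(w+te,f)$ for all $t\in(0,1]$. Hence it contains $(w,f)$. ∎

## 5 Concluding remarks

We have proved the homeomorphism theorem of [9] from three short lemmas and the invariance of domain. The algebra $V$ need not be simple, and $F$ need not be differentiable: the only derivative taken is that of $t\mapsto L(x_t)^{-1}w$, which does not involve $F$. We add two comments on the hypotheses and tools.

- The proof of Theorem 3.2 applies Assumption 1.1 (ii) only to sequences on which $F$ is constant. That theorem therefore remains true if $z$-boundedness is required only on each level set of $F$.

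- Some topological input is to be expected, because the theorem contains a purely topological statement. Let $g:\Re^m\to\Re^m$ be continuous and injective, with $\|g(z)\|\to\infty$ as $\|z\|\to\infty$, and let $b\in\Re^m$. For $V=\Re$, the map
$$F(x,y,z):=\big(y-1,\ g(z)-(x-1)b\big)$$
satisfies Assumption 1.1. Theorem 3.2 provides a solution of $xy=2$, $F(x,y,z)=F(1,1,0)$, and this solution has $g(z)=g(0)+b$. So every such $g$ is surjective, a fact that is itself normally deduced from the invariance of domain.

## References

[1] X. Chi, M.S. Gowda and J. Tao. The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra. *Journal of Global Optimization*, 73:153–169, 2019. arXiv:1710.03162.

[2] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[3] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[4] M. Kojima, N. Megiddo and T. Noma. Homotopy continuation methods for nonlinear complementarity problems. *Mathematics of Operations Research*, 16:754–774, 1991.

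[5] R.D.C. Monteiro and J.-S. Pang. On two interior-point mappings for nonlinear semidefinite complementarity problems. *Mathematics of Operations Research*, 23:39–60, 1998.

[6] R.D.C. Monteiro and P.R. Zanjácomo. General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems. *Mathematics of Operations Research*, 25:381–399, 2000.

[7] J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[8] M. Shida, S. Shindoh and M. Kojima. Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP. *SIAM Journal on Optimization*, 8:387–396, 1998.

[9] A. Yoshise. Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones. Preprint, University of Tsukuba, July 2004. Published in *SIAM Journal on Optimization*, 17:1129–1153, 2006. Statement numbers refer to the preprint.
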